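\documentclass[a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[A log-log criterion for the curse of dimensionality]{A log-log criterion for the curse of dimensionality in learning invertible residual neural networks}
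\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Recovering an invertible residual ReLU network in the uniform norm is known to require a number of point samples that is exponential in the input dimension $d$. We determine exactly which activation functions have this defect.

We consider invertible residual networks of unrestricted depth and width whose residual weights have bounded total norm. The activation $\sigma$ is any $1$-Lipschitz function with a piecewise H\"older derivative. Let $\E(\rho)$ be the uniform distance from $\sigma'$ to the functions that are holomorphic and bounded by $2$ on the strip $|\Im z|<\rho$. We prove that the curse of dimensionality holds if and only if $\int_0^1\log\log(e/\E(\rho))\di\rho<\infty$. If the integral is finite, a fixed accuracy requires $\frac12e^{(d-1)/8}$ samples. If it is infinite, every network that fits $e^{o(d)}$ random samples is uniformly accurate. For activations such as $\tanh$, GELU and LipSwish, polynomially many samples suffice at any fixed accuracy. The criterion differs from analyticity, from smoothness and from Denjoy--Carleman quasi-analyticity. We also prove a version for convolutional networks.
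\end{abstract}
\maketitle

\section{Introduction}\label{se:intro}

A network trained on finitely many samples can be trusted on all inputs only if the samples determine it in the uniform norm. For ReLU networks this takes exponentially many samples in the input dimension, as shown by Berner, Grohs and Voigtlaender \cite{BGV}. Li, Grohs and Petersen \cite{LGP} proved that the obstruction persists for invertible residual neural networks (i-ResNets). Their first open problem asks for an expressive and practical architecture that is free of it. Both papers hide a \emph{hat function} between the sampling points, and both build it from the fact that the ReLU vanishes on a half-line. The i-ResNets used in generative modelling have other activations, such as ELU and LipSwish \cite{BGCDJ,CBDJ}. This leaves open which property of a network is responsible for the curse of dimensionality.

We answer this question for i-ResNets with normalized weights. The number and the width of the blocks are arbitrary, and the sum of the norms of the residual functions is at most some number $T$. For an activation $\sigma$, put
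\[
\E(\rho)=\min\big\{\|\sigma'-h\|_{L^\infty(\R)}: h \text{ holomorphic and } |h|\le 2 \text{ on } |\Im z|<\rho\big\}.
\]
Under a mild regularity assumption on $\sigma$, our main result (Theorem~\ref{thm:main}) states that
\begin{equation}\label{eq:criterion}
\text{uniform recovery suffers from the curse of dimensionality}
\iff \int_0^1\log\log\frac{e}{\E(\rho)}\di\rho<\infty .
\end{equation}
The answer does not depend on $T$ or on the number of layers inside a block. It is the same for spectral normalization on the Euclidean ball and for $\ell^\infty$-normalization on the cube. The theorem also shows that hat functions are the only possible cause of the curse. ReLU and ELU networks suffer from it. LipSwish networks do not, and for them $(d+1)^{C\log(2/\varepsilon)}$ samples give accuracy $\varepsilon$ (Corollary~\ref{cor:analytic}). For bounded $T$, this settles the problem of \cite{LGP}.

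Recent work on other activations points in both directions. Grohs and Tr\"odler \cite{GT1} proved lower bounds for $\tanh$ networks at a fixed machine precision, using enough expanding layers to push the tails of a bump below that precision. In \cite{GT2} they showed that $2P+1$ generic samples stably determine a $\tanh$ network with $P$ parameters, provided these lie in a compact set of regular parameters. Ding, Li, Liu and Xue \cite{DLLX} obtained uniform rates for estimators with smooth activations when the target has a low-dimensional compositional structure. We are not aware of an earlier condition on the activation that is both necessary and sufficient.

For classes defined by derivative bounds, it is known that infinite smoothness does not prevent the curse \cite{NW,HNUW}, whereas stronger bounds allow Taylor expansion to avoid it \cite{Vy}. Both phenomena occur for ridge functions \cite{MUV}. We use the Taylor expansion argument of \cite{Vy}, and we hide a ridge function in a cap as in \cite{MUV}. Our upper bound rests on a uniqueness lemma of the kind introduced by Bernstein and Beurling; see \cite[Chapter VII]{Ko}, which also treats Levinson's log-log condition. We combine it with the ray argument of Brudnyi and Ganzburg \cite{BG}.

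Most of the work goes into the lower bound. Under the condition in \eqref{eq:criterion}, it can happen that no nonzero bounded-weight sum of neurons, and no limit of such sums, vanishes on an interval (Remark~\ref{rem:examples}(d)). The hat function must then be produced by depth. Rudin \cite{Ru} found a related effect for division in Denjoy--Carleman classes. We use residual blocks to move one coordinate along a short path of M\"obius transformations. This turns one frequency of the activation into all of its multiples. Infinitely many such paths, of summable length, yield a hat function.

Section~\ref{se:nets} defines the networks and gives examples for the criterion. Section~\ref{se:hat} constructs the hat function. Section~\ref{se:curse} proves the lower and upper bounds, and Section~\ref{se:summary} lists open questions. We use the following notation.
\begin{itemize}
\item We fix $q\in[2,\infty]$. The symbol $\|\cdot\|$ denotes the $\ell^q$-norm of a real or complex vector and the induced matrix norm. A real matrix has the same norm over $\R$ and over $\C$.
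\item $B_d$ is the closed unit ball of $(\R^d,\|\cdot\|)$, and $\|F\|_{B_d}=\sup_{x\in B_d}\|F(x)\|$.
\item $I=[-1,1]$, $S_\rho=\{z\in\C:|\Im z|<\rho\}$, and $\ee_\xi(t)=e^{\ii\xi t}$.
\item The spectrum of $g$ is the support of $\hat g(\xi)=\int g(t)e^{-\ii\xi t}\di t$, in the sense of distributions.
\item Constants $c,C>0$ may change from line to line and never depend on $d$.
\end{itemize}

\section{Invertible residual neural networks}\label{se:nets}

\begin{definition}[Admissible activations]
A function $\sigma:\R\to\R$ is \emph{admissible} if it is $1$-Lipschitz and if finitely many points divide $\R$ into open intervals on each of which $\sigma'$ exists and is uniformly H\"older continuous.
\end{definition}

Throughout, $\sigma$ is admissible and acts on vectors coordinatewise.

\begin{definition}[Normalized i-ResNets]
Fix $T>0$ and $D\in\N$. The class $\U_d$ consists of all maps
\[
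F=(\id+G_L)\circ\dots\circ(\id+G_1):\R^d\to\R^d,\qquad L\in\N,
\]
of the following form. Each $G_\ell$ is a feedforward network $A_k\circ\sigma\circ A_{k-1}\circ\dots\circ\sigma\circ A_0$ with $1\le k\le D$ and affine maps $A_0,\dots,A_k$. The matrices of $A_0,\dots,A_{k-1}$ have norm at most $1$. The matrix of $A_k$ has norm $\tau_\ell<1$, and $\sum_\ell\tau_\ell\le T$. Widths and biases are unrestricted.

The class $\U_d^{\mathrm{conv}}\subset\U_{2d}$ of two-channel \emph{i-Conv-ResNets} consists of the networks in which every layer is made of channels of length $d$, every matrix is made of circulant $d\times d$ blocks, and every bias is constant on each channel.
\end{definition}

Each $G_\ell$ is a contraction, so $F$ is invertible, and $F$ is $e^T$-Lipschitz. The case $q=2$ is the spectral normalization of \cite{BGCDJ,CBDJ}. For $q=\infty$, $D=2$ and $T\geq 1$, the class contains the ReLU blocks used in the proof for i-ResNets in \cite{LGP}, after a rescaling of their layers. The bound on $\sum\tau_\ell$ is the scaling under which a deep ResNet discretizes a differential equation. If $\sigma$ is not affine, universal approximation \cite{Pi} and Euler's method show that the flow of any Lipschitz vector field can be approximated on $B_d$ by taking $T$ large.

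\begin{definition}[The log-log integral]
With $\E(\rho)$ as in Section~\ref{se:intro}, let
\[
J(\sigma)=\int_0^1\log\log\frac{e}{\E(\rho)}\di\rho\in[0,\infty].
\]
\end{definition}

The function $\E$ is nondecreasing, with values in $[0,1]$. The minimum defining it is attained by Montel's theorem. Replacing $h(z)$ by $\frac12(h(z)+\overline{h(\bar z)})$, we may take the minimizer real on $\R$.

\begin{remark}[Examples]\label{rem:examples}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\sigma'$ is bounded and holomorphic on some strip, then $\E(\rho)=0$ for small $\rho$, so $J(\sigma)=\infty$. This covers $\tanh$, softplus, sine, and the $1$-Lipschitz multiples of GELU and Swish.
\item Suppose that $\sigma^{(k+1)}$ has a jump for some $k\ge0$, as for ReLU, ELU and softsign. A difference of $\sigma'$ of order $k+1$ with small step $s$ across the jump has size at least $cs^k$. For $h$ it has size at most $C(s/\rho)^{k+1}$. Taking for $s$ a small multiple of $\rho^{k+1}$ gives $\E(\rho)\ge c\rho^{k(k+1)}$, so $J(\sigma)<\infty$.
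\item Let $\sigma(t)=\sum_{j\ge1}2^{-j}\omega_j^{-2}\sin(\omega_jt)$ with positive integers $\omega_{j+1}\ge\exp\exp(\omega_j^2)$. Partial sums give $\E(1/\omega_j)\le1/\omega_{j+1}$, so $J(\sigma)\ge\omega_j$ for all $j$. Thus $J(\sigma)=\infty$ although $\sigma\notin C^3$.
\item Let $\sigma'(t)=\sum_{j\ge1}e^{-p_j}\cos(p_j^2t)$ with $p_j=2^{3^j}$. Averaging against $\ee_{-p_j^2}$ and shifting the contour gives $\E(\rho)\ge\frac12e^{-p_j}-2e^{-\rho p_j^2}$. The least $p_j\ge2/\rho$ yields $\E(\rho)\ge\frac14\exp(-8\rho^{-3})$, so $J(\sigma)<\infty$. On the other hand, $M_k=\|\sigma^{(k+1)}\|_\infty\le2p_j^{2k}$ for $k\le2p_j^2$ and large $j$, so $\sum_kM_k^{-1/k}=\infty$. Any limit $g$ of sums $c+\sum u_k\sigma(w_kt+b_k)$ with $|w_k|\le1$ and bounded $\sum|u_k|$ satisfies $|g^{(k+1)}|\le CM_k$. By the Denjoy--Carleman theorem, $g$ cannot vanish on an interval unless $g=0$.
\end{enumerate}
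\end{remark}

\section{A hat function from one-neuron blocks}\label{se:hat}

In this section we assume $J(\sigma)<\infty$, and constants depend only on $\sigma$. We work in the plane, with coordinates $(t,y)$.

\begin{definition}[Realizable functions]
A \emph{planar block} of \emph{weight} $|u|$ is a map
\[
(t,y)\mapsto(t,y)+\big(u\,\sigma(wt+b)+c\big)\mathbf p,\qquad \mathbf p\in\{(1,0),(0,1)\},\quad |w|\le1,\quad u,b,c\in\R .
\]
A function $\vartheta:I\to\R$ is \emph{$\tau$-realizable} if $(t,y)\mapsto(t,y+\vartheta(t))$ is a uniform limit on $I\times\R$ of compositions of planar blocks of total weight at most $\tau$.
\end{definition}

The $\tau$-realizable functions are closed under uniform limits and under $\vartheta\mapsto-\vartheta$. We seek one that vanishes on $[-1,\frac12]$ but not at $1$.

\begin{definition}[Cost]
The \emph{cost} $[g]$ of $g:\R\to\C$ is the infimum of all $\lambda$ such that $g$ is a locally uniform limit of finite sums $c+\sum_ku_k\sigma(w_kt+b_k)$ with $c,u_k\in\C$, $w_k\in I$, $b_k\in\R$ and $\sum_k|u_k|\le\lambda$.
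\end{definition}

The cost is a seminorm, possibly infinite, and is lower semicontinuous under locally uniform convergence. Constants have cost zero, and $[\Re g],[\Im g]\le[g]$.

\begin{lemma}\label{lem:flow}
Let $g_1,\dots,g_K$ be real functions of finite cost and let $\mathbf p_k\in\{(1,0),(0,1)\}$. Let $\alpha_1,\dots,\alpha_K$ be real piecewise continuous functions on a compact interval, with $\sum_k[g_k]\int|\alpha_k|<\tau$. Then the flow map of
$(\dot t,\dot y)=\sum_k\alpha_k(s)g_k(t)\mathbf p_k$
over this interval is a uniform limit on $I\times\R$ of compositions of planar blocks of total weight at most $\tau$.
\end{lemma}
\begin{proof}
The finite sums approximating $g_k$ may be taken real, and they are uniformly Lipschitz. By Gr\"onwall's inequality, the corresponding flows converge uniformly on $I\times\R$. We may therefore assume that each $g_k$ is a finite sum whose coefficients have absolute sum $\lambda_k$, where $\sum_k\lambda_k\int|\alpha_k|<\tau$. Apply Euler's method, and within each time step apply the summands one after another. This scheme converges because the summands are Lipschitz. Each substep is a planar block, and the total weight tends to $\sum_k\lambda_k\int|\alpha_k|$.
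\end{proof}

\subsection{Frequencies supplied by the activation}
Fix a Schwartz function $\varphi$ such that $\hat\varphi\ge0$ is supported in $[\frac12,2]$ and $\sum_{k\in\Z}\hat\varphi(2^{-k}\xi)=1$ for $\xi>0$. For $\omega>0$ put
\[
\sigma_\omega(t)=\int\sigma'(t-u/\omega)\varphi(u)\di u,\qquad A(\omega)=\|\sigma_\omega\|_\infty .
\]
The spectrum of $\sigma_\omega$ lies in $[\omega/2,2\omega]$. The next lemma is a variant of Calder\'on's reproducing formula, which also underlies the ridgelet transform \cite{SM}.

\begin{lemma}\label{lem:synth}
There is $C_0\ge1$ such that $[g]\le C_0\,\omega^2A(\omega)^{-1}\|g\|_{L^1}$ whenever $A(\omega)>0$ and $g$ is a Schwartz function with spectrum in $(0,\omega/2)$.
\end{lemma}
\begin{proof}
Choose $t_0$ such that $H(x)=\sigma_\omega(t_0+x/\omega)$ satisfies $|H(0)|\ge A(\omega)/2$. Integration by parts gives
\[
H'(x)=\omega\int\sigma\big(t_0+(x-u)/\omega\big)\varphi''(u)\di u .
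\]
Approximating by Riemann sums, we see that $t\mapsto H'(\lambda(t-s))$ has cost at most $\omega\|\varphi''\|_{L^1}$ for all $s\in\R$ and $0\le\lambda\le\omega$.

A Schwartz function $f$ with positive spectrum satisfies $\mathrm{p.v.}\int f(x)x^{-1}\di x=\pi\ii f(0)$. For negative spectrum the sign is reversed. The function $x\mapsto g(t-x)H(\omega x)$ has positive spectrum and $x\mapsto g(t-x)$ has negative spectrum. Hence
\[
\int_\R\int_0^\omega g(s)H'(\lambda(t-s))\di\lambda\di s=\int_\R g(t-x)\frac{H(\omega x)-H(0)}{x}\di x=2\pi\ii H(0)g(t).
\]
The left-hand side has cost at most $\omega^2\|\varphi''\|_{L^1}\|g\|_{L^1}$.
\end{proof}

\begin{lemma}\label{lem:freq}
Let $\rho_j=2^{-j}$. There are $j_1\ge1$ and numbers $\nu_j$, $j\ge j_1$, such that
\begin{enumerate}[label=(\alph*)]
\item $\nu_j\ge2^j$ and $\rho_j\nu_j\ge\log\nu_j$;
\item $\sum_j\rho_j\log\nu_j<\infty$;
\item $[g]\le\nu_j^{-2}e^{\rho_j\nu_j}\|g\|_{L^1}$ for every Schwartz function $g$ with spectrum in $(0,3\nu_j)$.
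\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $\sigma'$ has a jump at $t_0$. Since $\int\varphi=0$, the value $\sigma_\omega(t_0+x/\omega)$ tends to the size of the jump times $\int_{-\infty}^x\varphi$ as $\omega\to\infty$. Thus $A(\omega)\ge c$ for large $\omega$. Take $\nu_j=4^j$ and apply Lemma~\ref{lem:synth} with $\omega=6\nu_j$.

Otherwise $\sigma'$ is H\"older continuous on $\R$. Then there are $\alpha>0$ and $k_0\ge1$ such that $A(\omega)\le\omega^{-\alpha}$ for all $\omega$ in $\F=\{2^k:k\ge k_0\}$. We have
\[
\sigma'=h_0+\sum_{\omega\in\F}2\Re\sigma_\omega,
\]
where $h_0$ is bounded with compact spectrum. By Bernstein's inequality, a bounded function $f$ with spectrum in $[-\lambda,\lambda]$ is entire and satisfies $|f(x+\ii y)-f(x)|\le(e^{\lambda|y|}-1)\|f\|_\infty$.

For $r>0$ let $\F_r=\{\omega\in\F:A(\omega)>e^{-4r\omega}\}$. If $\omega\in\F\setminus\F_r$, then
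\[
(e^{2r\omega}-1)A(\omega)\le(1-e^{-2r\omega})A(\omega)^{1/2}\le\min\{1,2r\omega\}\,\omega^{-\alpha/2}.
\]
The sum of the right-hand side over $\F$ tends to zero with $r$. For small $r$, therefore, $h=h_0+\sum_{\F\setminus\F_r}2\Re\sigma_\omega$ extends holomorphically to $S_r$, with $|h(x+\ii y)-h(x)|\le\frac12$. If $\sum_{\F_r}A(\omega)\le\frac14$, then $|h|\le2$ on $S_r$, and so $\E(r)\le2\sum_{\F_r}A(\omega)$. Since $\E\le1$, we have in every case
\[
\E(r)\le4\sum_{\omega\in\F_r}A(\omega)\le C\max_{\omega\in\F_r}A(\omega)^{1/2}.
\]
Here $\E(r)>0$ because $J(\sigma)<\infty$. Hence, for every small $r$, there is $\omega\in\F_r$ such that $P=\log(1/A(\omega))$ satisfies
\begin{equation}\label{eq:P}
\alpha\log\omega\le P<4r\omega,\qquad P\le2\log(C/\E(r)).
\end{equation}

Fix $\Lambda\ge1$ such that $C_0\omega^4e^P\le e^{\Lambda P}$ whenever $\omega\ge2$ and $P\ge\alpha\log\omega$. For large $j$, use \eqref{eq:P} with $r=r_j=\rho_j/(24\Lambda)$, and set $\nu_j=\Lambda P/\rho_j$. Then $\nu_j<\omega/6$ and $e^{\rho_j\nu_j}\ge C_0\omega^4/A(\omega)\ge\omega^4$. This gives (a), and (c) follows from Lemma~\ref{lem:synth}. Finally, $\log\nu_j\le Cj+\log\log(e/\E(r_j))$. By monotonicity,
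\[
r_j\log\log\frac e{\E(r_j)}\le2\int_{r_j/2}^{r_j}\log\log\frac e{\E(\rho)}\di\rho ,
\]
and summing over $j$ gives (b).
\end{proof}

A pure wave may have infinite cost, so we multiply it by a very flat window. Fix a Schwartz function $\phi$ with spectrum in $[-\frac12,\frac12]$ and $0\le\phi\le1=\phi(0)$. With $N=\lceil\nu_j\rceil$, let
\[
\chi_j(z)=1-\big(1-\phi(z/N)\big)^N .
\]
This function is entire. On $\R$ it is a Schwartz function with spectrum in $[-\frac12,\frac12]$, and $0\le\chi_j\le N\phi(\cdot/N)$. Hence $\|\chi_j\|_{L^1}\le C\nu_j^2$, and for large $j$
\begin{equation}\label{eq:window}
[\chi_j\ee_l]\le Ce^{\rho_j\nu_j}\quad(1\le l\le2\nu_j),\qquad
|\chi_j(z)-1|\le\eta_j:=(C/\nu_j)^{\nu_j}\quad(|z|\le10).
\end{equation}
Note that $\eta_j$ decays faster than any exponential in $\nu_j$.

\subsection{Frequencies supplied by depth}
The numbers $\nu_j$ may be very sparse. We fill the gaps between them using the fact that the vector fields $1$, $\cos\nu t$ and $\sin\nu t$ generate M\"obius transformations of $e^{\ii\nu t}$. This fact is familiar from coupled oscillators \cite{MMS}. Define the rectangle
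\[
R_j=\{z\in\C:|\Re z|\le\pi,\ |\Im z|\le\rho_j-3e^{-\nu_j}\}.
\]

\begin{lemma}\label{lem:mobius}
Let $j$ be large. Write $\rho,\nu,\chi,\eta$ for $\rho_j,\nu_j,\chi_j,\eta_j$, and put $a=e^{-\rho\nu}$. There is a vector field
\[
\tilde V_s(t)=\alpha_0(s)+\chi(t)\big(\alpha_1(s)\cos\nu t+\alpha_2(s)\sin\nu t\big),\qquad -a\le s\le2\pi/\nu,
\]
with real piecewise continuous coefficients and $\int(|\alpha_1|+|\alpha_2|)\le Ca/\nu$, whose flow $\tilde\Phi_s$, started at $\tilde\Phi_{-a}=\id$, has the following property. For every integer $n\ge\nu$ there are $l\in[\nu,2\nu)$ and $\mu\in\R$ with $|\mu|\le2e^{\rho n}$ such that
\begin{equation}\label{eq:fn}
f_{j,n}(t)=\frac{\mu\nu}{2\pi}\int_0^{2\pi/\nu}e^{-\ii ns}\,(\chi\ee_l)\big(\tilde\Phi_s(t)\big)\di s
\end{equation}
extends holomorphically from $I$ to a neighbourhood of $R_j$, and
\begin{equation}\label{eq:fnerr}
|f_{j,n}-\ee_n|\le e^{-3\nu}e^{\rho n}\quad\text{on }R_j .
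\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:freq}(a), we may assume $a\le\frac14$.

\emph{Step 1: the flow without the window.} For $0\le b\le a$ and $z\in S_\rho$, put $\zeta=e^{\ii\nu z}$ and
\[
M_b(z)=z+\frac{1}{\ii\nu}\big(\log(1+b/\zeta)-\log(1+b\zeta)\big),\qquad\text{so that}\quad e^{\ii\nu M_b(z)}=\frac{\zeta+b}{1+b\zeta}.
\]
The map $M_b$ is holomorphic on $S_\rho$ and real on $\R$, and $M_0=\id$. Differentiation gives
\[
\partial_bM_b=-\frac{2\sin(\nu M_b)}{\nu(1-b^2)},\qquad
M_b'=\frac{1-b^2}{(1+b\zeta)(1+b/\zeta)}=\frac{1+b^2-2b\cos(\nu M_b)}{1-b^2}.
\]
Set $\Phi_s=M_{a+s}$ for $-a\le s\le0$, and $\Phi_s(z)=M_a(z+s)$ for $0\le s\le2\pi/\nu$. The two identities show that $\partial_s\Phi_s=V_s\circ\Phi_s$ with
\[
V_s(z)=\alpha_0(s)+\alpha_1(s)\cos\nu z+\alpha_2(s)\sin\nu z .
\]
The sum $|\alpha_1|+|\alpha_2|$ is at most $3/\nu$ for $s<0$ and at most $3a$ for $s>0$. Its integral is thus at most $Ca/\nu$. These coefficients define $\tilde V_s$.

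\emph{Step 2: extracting one frequency.} Write $n=l+k\nu$ with $l\in[\nu,2\nu)$ and an integer $k\ge0$, and let $p=l/\nu\in[1,2)$. Then
\[
\ee_l(M_a(z))=e^{\ii lz}(1+a/\zeta)^p(1+a\zeta)^{-p}.
\]
The coefficient of $\zeta^k$ in the Laurent series of the last two factors is
\[
m_k=\sum_{i\ge0}\binom pi\binom{-p}{k+i}a^{k+2i}.
\]
We have $|\binom pi|\le2$, $|\binom{-p}k|\ge1$ and $|\binom{-p}{k+i}|\le(i+1)|\binom{-p}k|$. Therefore
\[
|m_k|\ge a^k\Big(1-2\sum_{i\ge1}(i+1)16^{-i}\Big)\ge\tfrac12a^k\ge\tfrac12e^{-\rho n}.
\]
With $\mu=1/m_k$, termwise integration gives
\begin{equation}\label{eq:exact}
\frac{\mu\nu}{2\pi}\int_0^{2\pi/\nu}e^{-\ii ns}\,\ee_l(\Phi_s(z))\di s=\ee_n(z),\qquad z\in S_\rho .
\end{equation}

\emph{Step 3: inserting the window.} Let $\gamma=e^{-\nu}$ and $R^+=\{|\Re z|<5,\ |\Im z|<\rho-\gamma\}$. For $|\Im z|<\rho-\gamma$, the numbers $1+b\zeta^{\pm1}$ have positive real part and modulus between $\gamma/2$ and $2$. Hence, for large $j$ and all $s$,
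\[
|\Phi_s|\le10,\qquad e^{-C\nu}\le|\Phi_s'|\le e^{C\nu}\qquad\text{on }R^+ .
\]
By \eqref{eq:window}, the holomorphic function $Y_s=\big((\tilde V_s-V_s)\circ\Phi_s\big)/\Phi_s'$ is bounded by $\eta e^{C\nu}$ on $R^+$. Consider the equation
\[
\partial_s\Theta_s=Y_s\circ\Theta_s,\qquad\Theta_{-a}(z)=z,
\]
for $z$ at distance less than $\gamma$ from $R_j$. For large $j$, a solution moves by at most $\eta e^{C\nu}<\gamma$. It therefore stays in $R^+$, exists on the whole time interval, and is holomorphic in $z$. The chain rule gives
\[
\partial_s(\Phi_s\circ\Theta_s)=(V_s\circ\Phi_s+\Phi_s'Y_s)\circ\Theta_s=\tilde V_s\circ\Phi_s\circ\Theta_s .
\]
By uniqueness, $\Phi_s\circ\Theta_s$ is a holomorphic extension of $\tilde\Phi_s|_I$. On $R_j$ it satisfies $|\tilde\Phi_s|\le10$ and $|\tilde\Phi_s-\Phi_s|\le\eta e^{C\nu}$. Both $\ee_l$ and $\ee_l'$ are bounded by $e^{C\nu}$ on the disc $|z|\le10$. Consequently
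\[
|(\chi\ee_l)\circ\tilde\Phi_s-\ee_l\circ\Phi_s|\le\eta e^{C\nu}\le\tfrac12e^{-3\nu}\quad\text{on }R_j
\]
for large $j$. Comparing \eqref{eq:fn} with \eqref{eq:exact} proves \eqref{eq:fnerr}.
\end{proof}

For $1\le n<\nu_j$ we put $f_{j,n}=\chi_j\ee_n$, and we put $f_{j,0}=1$. By \eqref{eq:window}, these functions also satisfy \eqref{eq:fnerr} for large $j$.

\subsection{Removing the errors}
We correct all the errors in \eqref{eq:fnerr} at once, in a weighted Wiener algebra. Let $Q_j=\rho_j\nu_j$, so that $1\le Q_j\to\infty$, and put
\[
\Omega(\xi)=\min_{j\ge j_1}\big(Q_j+\rho_j|\xi|\big).
\]
On $[0,\infty)$ this function is positive, nondecreasing and concave. It is thus subadditive on $\R$, and $\Omega(\xi)/\xi$ decreases to $0$. Every $\xi\ge\nu_{j_1}$ lies in some interval $[\nu_j,\nu_{j+1})$, on which $\Omega(\xi)\le2\rho_j\xi$. Lemma~\ref{lem:freq}(b) gives
\begin{equation}\label{eq:nqa}
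\int_{\nu_{j_1}}^\infty\frac{\Omega(\xi)}{\xi^2}\di\xi\le\sum_j2\rho_j\log\nu_{j+1}<\infty .
\end{equation}
Let $\A$ be the Banach algebra of functions $f=\sum_{n\in\Z}c_n\ee_n$ with $\|f\|_\A=\sum|c_n|e^{\Omega(n)}<\infty$. We use two classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item Since $\Omega(n)=o(|n|)$, every $f\in\A$ without real zeros is invertible in $\A$. This is the weighted Wiener lemma \cite{GRS}.
\item For every $t_0$ there is a real $\psi\in\A$ with $\psi(t_0)\ne0$ that vanishes outside $(t_0-\frac12,t_0+\frac12)+2\pi\Z$.
\end{enumerate}
The second follows from Ingham's theorem \cite{In}: if $\epsilon(\xi)$ decreases to $0$ and $\int_1^\infty\epsilon(\xi)\xi^{-1}\di\xi<\infty$, then every interval supports a nonzero function whose Fourier transform is $O(e^{-|\xi|\epsilon(|\xi|)})$. By \eqref{eq:nqa}, it applies to $\xi\epsilon(\xi)=\Omega(\xi)+\sqrt\xi$. We then take a real or imaginary part, translate, and periodize.

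\begin{lemma}\label{lem:restrict}
For large $j$, every function $r$ holomorphic near $R_j$ agrees on $I$ with an element of $\A$ of norm at most $e^{2\nu_j}\max_{R_j}|r|$.
\end{lemma}
\begin{proof}
For $t\in I$, the residue theorem gives
\[
r(t)=\frac1{2\pi}\oint_{\partial R_j}r(z)K_z(t)\di z,\qquad K_z(t)=\frac1{1-e^{\ii(t-z)}} .
\]
It suffices to extend $K_z|_I$ to an element of $\A$ of norm at most $Ce^{3\nu_j/2}$, depending continuously on $z$ along each side.

On the vertical sides, $K_z=(1+\lambda\ee_1)^{-1}$ with $\lambda\in[e^{-1},e]$. Take $\psi_0$ from (F2) with $t_0=\pi$. By (F1), the function
\[
\frac{1+\lambda\ee_{-1}}{|1+\lambda\ee_1|^2+\psi_0^2}
\]
lies in $\A$, and it equals $K_z$ on $I$. Inversion in $\A$ is continuous, so its norm is bounded uniformly in $\lambda$. The bound does not depend on $j$.

On the horizontal sides, expand $K_z$ in a geometric series. With $\gamma=e^{-\nu_j}$, we obtain
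\[
\|K_z\|_\A\le\sum_{n\ge0}e^{\Omega(n)-(\rho_j-3\gamma)n}.
\]
Average the terms $j$ and $j+1$ in the definition of $\Omega$, with weights $1-1/Q_{j+1}$ and $1/Q_{j+1}$. This gives
\[
\Omega(n)\le Q_j+1+\rho_jn-n/\nu_{j+1}.
\]
By Lemma~\ref{lem:freq}, $\log\nu_{j+1}=o(2^j)=o(\nu_j)$, so $1/\nu_{j+1}\ge4\gamma$ for large $j$. Hence $\|K_z\|_\A\le Ce^{Q_j}/\gamma\le Ce^{3\nu_j/2}$.
\end{proof}

\begin{theorem}[The hat function]\label{thm:hat}
If $J(\sigma)<\infty$, then for every $\tau>0$ there is a $\tau$-realizable function $\vartheta$ with $\vartheta=0$ on $[-1,\frac12]$ and $\vartheta(1)\ne0$.
\end{theorem}
\begin{proof}
Let $j_0$ be large, to be fixed below. For $n\ge0$, let $j(n)$ be the larger of $j_0$ and an index attaining the minimum in $\Omega(n)$. Then
\begin{equation}\label{eq:jn}
\rho_{j(n)}n\le\Omega(n),\qquad Q_{j(n)}+\rho_{j(n)}n\le Q_{j_0}+\Omega(n).
\end{equation}
Put $f_n=f_{j(n),n}$ and $f_{-n}=\overline{f_n}$ on $I$. By \eqref{eq:fnerr}, Lemma~\ref{lem:restrict} and \eqref{eq:jn}, there are $r_n\in\A$ with
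\[
f_n=\ee_n+r_n\ \text{ on }I,\qquad\|r_n\|_\A\le\tfrac12e^{\Omega(n)},\qquad n\in\Z .
\]
The operator $\sum c_n\ee_n\mapsto\sum c_nr_n$ on $\A$ has norm at most $\frac12$, so its sum with the identity is surjective. Apply this to the function $\psi$ from (F2) with $t_0=1$. Taking real parts and combining the terms $\pm n$, we obtain
\[
\psi=\Re\sum_{n\ge0}c_nf_n\ \text{ uniformly on }I,\qquad\sum_{n\ge0}|c_n|e^{\Omega(n)}\le2\|\psi\|_\A .
\]

For $\lambda>0$ and $N\in\N$, we now describe a flow that adds $\lambda\Re\sum_{n\le N}c_nf_n(t)$ to $y$ and returns $t$ to its initial value. The terms with $n<\nu_{j(n)}$ have finite cost, and we add them to $y$ directly. The remaining terms are grouped by $j=j(n)$. For each group we solve $\dot t=\tilde V_s(t)$ with the field of Lemma~\ref{lem:mobius}. While $s\ge0$, we also let
\[
\dot y=\lambda\Re\sum_{n\text{ in the group}}c_n\frac{\mu\nu_j}{2\pi}e^{-\ii ns}(\chi_j\ee_l)(t),
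\]
where $\mu$ and $l$ depend on $n$. By \eqref{eq:fn}, this adds the terms of the group to $y$, evaluated at the initial value of $t$. We then run the equation for $t$ backwards with $\dot y=0$, which restores $t$ exactly.

We estimate the sum in Lemma~\ref{lem:flow} for this flow. By \eqref{eq:window} and Lemma~\ref{lem:mobius}, the motion of $t$ contributes at most
\[
\sum_{j\ge j_0}Ce^{Q_j}\cdot\frac{e^{-Q_j}}{\nu_j}\le C2^{-j_0}.
\]
By \eqref{eq:window} and \eqref{eq:jn}, the motion of $y$ contributes at most
\[
C\lambda\sum_n|c_n|e^{Q_{j(n)}+\rho_{j(n)}n}\le C\lambda e^{Q_{j_0}}\|\psi\|_\A .
\]
Choose first $j_0$ and then $\lambda$ so that both bounds are less than $\tau/2$. Neither choice depends on $N$. By Lemma~\ref{lem:flow}, every partial sum is $\tau$-realizable. So is their uniform limit $\vartheta=\lambda\psi|_I$.
\end{proof}

\section{Sampling complexity}\label{se:curse}

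\begin{definition}[Algorithms and optimal errors]
A \emph{deterministic algorithm} $\mathbf A$ with $m$ samples evaluates a function at points $x_1,\dots,x_m\in B_d$ and returns a bounded function on $B_d$. Each point may depend on the values seen before. For a class $U$ and a noise level $\delta\ge0$, let
\[
\err_{m,\delta}(U)=\inf_{\mathbf A}\ \sup\big\{\|F-\mathbf A(F^\delta)\|_{B_d}:F\in U,\ \|F^\delta-F\|_{B_d}\le\delta\big\},
\]
where $F^\delta$ is measurable. A \emph{random algorithm} is a measurable random choice of a deterministic one. Using random algorithms and the expected error defines $\err^{MC}_{m,\delta}(U)$.
\end{definition}

\begin{definition}[Curse of dimensionality]
Let $n(\varepsilon,d)$ be the least $m$ with $\err_{m,0}(\U_d)\le\varepsilon$. The classes $\U_d$ suffer from the \emph{curse of dimensionality} if there are $\varepsilon,c>0$ such that $n(\varepsilon,d)\ge e^{cd}$ for infinitely many $d$.
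\end{definition}

This is the usual definition in information-based complexity. The accuracy $\varepsilon$ does not shrink with $d$.

\subsection{The case of a finite integral}

\begin{theorem}\label{thm:lower}
Let $J(\sigma)<\infty$. There is $\varepsilon_0>0$, depending only on $\sigma$ and $T$, such that the following hold for all $d\ge2$ and all $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item If $m\le\frac12e^{(d-1)/8}$, then $\err^{MC}_{m,\delta}(\U_d)\ge\varepsilon_0$. This remains true for the subclass in which every block has a single neuron.
\item If $m\le\frac12e^{(d-1)/8}$, then $\err_{m,0}(\U_d)\ge\varepsilon_0$.
\item If $q=2$ and $m\le\frac1{2d}e^{d/16}$, then $\err^{MC}_{m,\delta}(\U_d^{\mathrm{conv}})\ge\varepsilon_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\vartheta$ from Theorem~\ref{thm:hat} with $\tau=\frac12\min\{T,1\}$, and let $\varepsilon_0=|\vartheta(1)|/2$.

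(a) For $s\in\{\pm1\}^{d-1}$, define the vectors
\[
v=(d-1)^{-1+1/q}(s,0),\qquad p_1=(d-1)^{-1/q}(s,0),\qquad p_2=(0,\dots,0,1).
\]
The functional $\langle v,\cdot\rangle$ and the vectors $p_1,p_2$ have norm one. Moreover, $\langle v,p_1\rangle=1$ and $\langle v,p_2\rangle=0$. In a planar block, replace $t$ by $\langle v,x\rangle$ and the two coordinate directions by $p_1,p_2$. This gives a one-neuron block on $\R^d$ with $\tau_\ell=|u|$, and the replacement respects composition. Hence
\[
F_{s,\pm}(x)=x\pm\vartheta(\langle v,x\rangle)p_2
\]
is a uniform limit on $B_d$ of networks with one-neuron blocks and $\sum\tau_\ell\le\tau$. It satisfies $F_{s,\pm}(x)=x$ when $\langle v,x\rangle\le\frac12$, and $\|F_{s,+}(p_1)-F_{s,-}(p_1)\|=4\varepsilon_0$.

Since $q\ge2$, every $x\in B_d$ satisfies $\sum_iv_i^2x_i^2\le1/(d-1)$. For uniformly random $s$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
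\mathbb P\big(\langle v,x\rangle>\tfrac12\big)\le e^{-(d-1)/8}.
\end{equation}
Fix a deterministic algorithm, and let $x_1,\dots,x_m$ be the points it queries on the input $\id$. With probability at least $\frac12$, we have $\langle v,x_i\rangle\le\frac12$ for all $i$. The algorithm then returns the same function for $F_{s,+}$ and $F_{s,-}$. Its error on $F_{s,\pm}$, averaged over $s$ and the sign, is therefore at least $\varepsilon_0$. By averaging, the same holds for random algorithms. Each $F_{s,\pm}$ is a permitted noisy version of networks arbitrarily close to it, which proves (a).

(b) We may assume that the points $x_1,\dots,x_m$ above are distinct. By \eqref{eq:hoeff}, there is $s$ with $F_{s,+}(x_i)=x_i$ for all $i$. Let $F_k\to F_{s,+}$ be networks as in (a). We correct their values at the sampling points with one more block.

Choose $z\in\R^d$ with $\sum_i|z_i|\le1/m$ such that the numbers $t_i=\langle z,x_i\rangle$ are distinct. The vector $(1,\dots,1)$ and the vectors $(\sigma(wt_i+b))_{i\le m}$, with $|w|\le1$ and $b\in\R$, span $\R^m$. Indeed, if $\lambda$ is orthogonal to them, then $\sum_i\lambda_ig(t_i)=0$ for every $g$ of finite cost. By Lemma~\ref{lem:freq}(c), $\sum_i\lambda_ie^{\ii\xi t_i}$ vanishes for $\xi$ in an interval, and so $\lambda=0$.

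Select a basis from these vectors. For large $k$ it remains a basis, with uniformly bounded inverse matrix, when $t_i$ is replaced by $\langle z,F_k(x_i)\rangle$. There is thus a network $G_k$ with one hidden layer such that $G_k(F_k(x_i))=x_i-F_k(x_i)$ for all $i$. Its inner matrix has at most $m$ rows of the form $wz^{\mathsf T}$, hence norm at most $1$. Its outer matrix and outer bias tend to zero. For large $k$, the map $(\id+G_k)\circ F_k$ belongs to $\U_d$ and produces exactly the same data as $\id\in\U_d$. Its distance from $\id$ at $p_1$ tends to $2\varepsilon_0$, which proves (b).

(c) Let $\Pi_k$, $0\le k\le d/2$, be the orthogonal projection of $\R^d$ onto the signals with discrete frequencies $\pm k$. For independent random signs $s_k$, let $V=\sum_ks_k\Pi_k$. This matrix is circulant and orthogonal, its square is the identity, and it maps constant vectors to constant vectors. Apply a planar block to all coordinate pairs of $(Vx,y)$, where $(x,y)\in(\R^d)^2$, and transform the first channel back by $V$. The result is a convolutional block with $\tau_\ell\le|u|$. Hence the maps
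\[
(x,y)\mapsto\big(x,\,y\pm\vartheta(Vx)\big)
\]
are uniform limits on $B_{2d}$ of elements of $\U_d^{\mathrm{conv}}$. They differ by $4\varepsilon_0$ where $Vx=(1,0,\dots,0)$ and $y=0$.

The diagonal entries of $\Pi_k$ are at most $2/d$. For $\|x\|\le1$ and each $i$, it follows that $\sum_k(\Pi_kx)_i^2\le\frac2d\sum_k\|\Pi_kx\|^2\le\frac2d$. Hoeffding's inequality gives $\mathbb P(\max_i(Vx)_i>\frac12)\le de^{-d/16}$, and we conclude as in (a).
\end{proof}

\subsection{The case of an infinite integral}
Constants may now depend on $\sigma$, $T$ and $D$. Put $\kappa=2^De^{2^DT}$ and $\U_d^0=\{F\in\U_d:F(0)=0\}$. If $F\in\U_d$, then $F-F(0)\in\U_d^0$, by a change of the last bias. We first show that networks inherit the holomorphic approximations of $\sigma$, uniformly in their size.

\begin{lemma}\label{lem:holo}
Let $F\in\U_d^0$ and $0<\rho\le1$. There is a holomorphic $\kappa$-Lipschitz map $\tilde F$ on $\{z\in\C^d:\|\Im z\|<\rho/\kappa\}$, real on $\R^d$, with $\tilde F(0)=0$ and
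\[
\|F-\tilde F\|_{B_d}\le\kappa T\E(\rho).
\]
Moreover, for $0<\varepsilon\le1$ there are $K\le C_\rho\log(2/\varepsilon)$ and real numbers $\gamma_1,\dots,\gamma_K$, independent of $F$ and $d$, such that
\begin{equation}\label{eq:poly}
\Big\|\tilde F(x)-\sum_{1\le|\alpha|\le K}\gamma_{|\alpha|}\frac{\partial^\alpha\tilde F(0)}{\alpha!}x^\alpha\Big\|\le\varepsilon,\qquad x\in B_d .
\end{equation}
\end{lemma}
\begin{proof}
Subtract from every layer its value at the input $0$. This writes $F$ as a network with the same matrices and no biases. Each neuron now applies a function $y\mapsto\int_0^y\sigma'(b+u)\di u$, where $b$ is its original argument at the input $0$. Define $\tilde F$ by replacing $\sigma'$ with a minimizer $h$ for $\E(\rho)$ that is real on $\R$.

Each new neuron is holomorphic and $2$-Lipschitz on $S_\rho$ and real on $\R$. On $\R$ it differs from the old one by at most $\E(\rho)|y|$. The $\ell$-th new residual function therefore multiplies distances and the norms of imaginary parts by at most $2^D\tau_\ell$. At a real point $x$ it differs from the old one by at most $2^D\tau_\ell\E(\rho)\|x\|$. Since $\prod_\ell(1+2^D\tau_\ell)\le e^{2^DT}$, the arguments of all neurons stay in $S_\rho$ when $\|\Im z\|<\rho/\kappa$, and $\tilde F$ is $\kappa$-Lipschitz there. Replacing the blocks one at a time gives the bound on $F-\tilde F$.

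For \eqref{eq:poly} we use the classical method of continuation by conformal mapping. The function $\Psi(w)=\frac{4\rho}{\pi\kappa}\operatorname{artanh}w$ maps the unit disc onto $S_{\rho/\kappa}$, and $\Psi(w_0)=1$ for some $w_0\in(0,1)$. For $x\in B_d$, the map $w\mapsto\tilde F(\Psi(w)x)$ is holomorphic on the disc. It is bounded by $\kappa\Psi(\sqrt{w_0})$ on $|w|=\sqrt{w_0}$. By Cauchy's estimates, its Taylor polynomial of degree $K$, evaluated at $w_0$, differs from $\tilde F(x)$ by at most $C_\rho w_0^{K/2}$. This value is the sum in \eqref{eq:poly}, where $\gamma_k$ is the Taylor polynomial of $\Psi^k$ of degree $K$, evaluated at $w_0$.
\end{proof}

Let $\Q$ be the set of $4\kappa$-Lipschitz functions $g:[0,1]\to\R$ such that for every $0<\rho\le1$ there is a real $\tilde g\in C^\infty[0,1]$ with
\begin{equation}\label{eq:Q}
\|g-\tilde g\|_\infty\le2\kappa T\E(\rho),\qquad\|\tilde g^{(k)}\|_\infty\le k!\,(4\kappa/\rho)^k\quad(k\ge1).
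\end{equation}
This set does not depend on $d$. By the Arzel\`a--Ascoli theorem, it is closed under uniform limits. For $F,G\in\U_d$, points $x,y\in B_d$ and a real linear functional $\lambda$ of norm one,
\begin{equation}\label{eq:line}
t\mapsto\lambda\big((F-G)(y+t(x-y))\big)\quad\text{belongs to }\Q .
\end{equation}
Indeed, Lemma~\ref{lem:holo} provides an approximation $\tilde g$ that is holomorphic and $4\kappa$-Lipschitz on $S_{\rho/(2\kappa)}$, and Cauchy's estimates give \eqref{eq:Q}.

\begin{lemma}\label{lem:unique}
Let $J(\sigma)=\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $g\in\Q$ vanishes on a set of positive measure, then $g=0$.
\item For all $\varepsilon,\theta\in(0,1)$ there is $\delta>0$ such that every $g\in\Q$ with $|g|\le\delta$ on a set of measure at least $\theta$ satisfies $\|g\|_\infty\le\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The sets $E_j=\{\rho\in(0,1]:2\kappa T\E(\rho)\le2^{-8^j}\}$, $j\ge1$, are nested intervals starting at $0$. A given $\rho$ belongs to at least $c\log\log(e/\E(\rho))-C$ of them. Integrating over $\rho$ gives $\sum_j|E_j|=\infty$. The numbers $r_j=|E_j|/2$ therefore satisfy $r_j\in E_j$ and $\sum_jr_j=\infty$.

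Let $t_0\in(0,1)$ be a density point of the zero set of $g$. Choose $\ell_0\in(0,t_0)$ such that the zero set fills at least half of $[t_0-\ell,t_0]$ for all $\ell\le\ell_0$. Put $\ell_j=\min\{\ell_0,r_j/(16\kappa)\}$, so that $\sum_j\ell_j=\infty$. We claim that, for $j\ge2$ and $t\in[t_0,1]$,
\begin{equation}\label{eq:step}
|g|\le2^{-8^j}\text{ on }[t_0,t]\quad\Longrightarrow\quad|g|\le2^{-8^{j-1}}\text{ on }[t_0,\min\{1,t+\ell_j\}].
\end{equation}

Let $k=8^{j-1}$ and $I'=[t-\ell_j,\min\{1,t+\ell_j\}]$, and take $\tilde g$ from \eqref{eq:Q} with $\rho=r_j$. By the hypothesis and the choice of $\ell_0$, we have $|\tilde g|\le2^{1-8k}$ on a closed subset of $I'$ of measure at least $\ell_j/2\ge|I'|/4$. This subset contains points $s_0,\dots,s_k$ with $|s_i-s_{i'}|\ge|i-i'|\,|I'|/(4k)$. On $I'$, the absolute values of the associated Lagrange polynomials sum to at most
\[
\sum_{i=0}^k\frac{(4k)^k}{i!\,(k-i)!}=\frac{(8k)^k}{k!}\le(8e)^k\le2^{5k}.
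\]
The interpolation remainder of $\tilde g$ is at most $(4\kappa|I'|/r_j)^{k+1}\le2^{-k-1}$. Hence $|g|\le2^{-8k}+2^{1-3k}+2^{-k-1}\le2^{-k}$ on $I'$, which proves \eqref{eq:step}.

Given $j\ge1$, choose $N$ with $\ell_{j+1}+\dots+\ell_N\ge1$. Start from $t=t_0$ and apply \eqref{eq:step} with the indices $N,N-1,\dots,j+1$. We obtain $|g|\le2^{-8^j}$ on $[t_0,1]$. Since $j$ is arbitrary, $g=0$ on $[t_0,1]$. By symmetry, $g=0$ on $[0,t_0]$.

(b) Otherwise there are $g_n\in\Q$ with $\|g_n\|_\infty>\varepsilon$ and $|g_n|\le1/n$ on sets $Z_n$ of measure at least $\theta$. These functions are bounded and uniformly Lipschitz. After passing to a subsequence, they converge uniformly to some nonzero $g\in\Q$. This limit vanishes on $\limsup Z_n$, a set of measure at least $\theta$. That contradicts (a).
\end{proof}

\begin{theorem}\label{thm:upper}
Let $J(\sigma)=\infty$. For all $\varepsilon,\beta>0$ there are $\delta,C>0$, independent of $d$, with the following property. Let $m\ge Ce^{\beta d}$, let $x_0=0$, and let $x_1,\dots,x_m$ be independent and uniform in $B_d$. With probability at least $1-e^{-d}$, all $F,G\in\U_d$ satisfy
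\[
\max_{0\le i\le m}\|F(x_i)-G(x_i)\|\le2\delta\quad\Longrightarrow\quad\|F-G\|_{B_d}\le\varepsilon .
\]
In particular, $\err_{m+1,\delta}(U)\le\varepsilon$ for every $U\subset\U_d$, and $\log n(\varepsilon,d)=o(d)$ for every $\varepsilon>0$.
\end{theorem}
\begin{proof}
We may assume $\varepsilon<1$. Let $\theta=1-e^{-\beta/2}$, and let $\delta_0\le\varepsilon/2$ be given by Lemma~\ref{lem:unique}(b) for $\varepsilon/2$ and $\theta$.

\emph{Step 1: distant networks differ on a large set.} Let $F,G\in\U_d$ with $\|F-G\|_{B_d}>\varepsilon/2$, and put $X=\{x\in B_d:\|F(x)-G(x)\|>\delta_0\}$. Choose an interior point $y$ of $B_d$ and a functional $\lambda$ of norm one with $\lambda((F-G)(y))>\varepsilon/2$. By \eqref{eq:line} and Lemma~\ref{lem:unique}(b), the set $X_x=\{t\in[0,1]:y+t(x-y)\in X\}$ has measure at least $1-\theta$ for every $x\in\partial B_d$. In polar coordinates about $y$, the ratio $|X|/|B_d|$ is an average over $x\in\partial B_d$ of
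\[
d\int_{X_x}t^{d-1}\di t\ge(1-\theta)^d=e^{-\beta d/2}.
\]
Thus the probability that no sample falls in $X$ is at most $\exp(-me^{-\beta d/2})$.

\emph{Step 2: a small net.} Since $J(\sigma)=\infty$, we have $\E(\rho)\to0$ as $\rho\to0$. By Lemma~\ref{lem:holo}, there is $K$, independent of $d$, such that every $F\in\U_d^0$ is within $\delta_0/16$ of a polynomial map of degree at most $K$. These polynomial maps lie in a ball of radius $e^T+1$ in a normed space of dimension at most $d(d+1)^K$. The standard volume bound covers this ball by $\exp(Cd(d+1)^K)$ balls of radius $\delta_0/16$. It follows that $\U_d^0$ contains a $\delta_0/4$-net $\mathcal N$ with $\log|\mathcal N|\le Cd(d+1)^K$.

\emph{Step 3: a union bound.} If $m\ge Ce^{\beta d}$ with $C$ large enough, then $|\mathcal N|^2\exp(-me^{-\beta d/2})\le e^{-d}$ for all $d$. Outside an event of this probability, any two elements of $\mathcal N$ that differ by at most $\delta_0$ at all samples are within $\varepsilon/2$ on $B_d$.

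Let $\delta=\delta_0/8$, and let $F,G\in\U_d$ differ by at most $2\delta$ at $x_0,\dots,x_m$. Then $F-F(0)$ and $G-G(0)$ differ by at most $\delta_0/2$ at the samples, so their nearest elements in $\mathcal N$ differ by at most $\delta_0$ there. We conclude that
\[
\|F-G\|_{B_d}\le\frac\varepsilon2+\frac{\delta_0}2+\frac{\delta_0}4\le\varepsilon .
\]
For the last assertion, fix good sampling points and return any network in $U$ that fits the data to within $\delta$. Since $\beta$ is arbitrary, $\log n(\varepsilon,d)=o(d)$.
\end{proof}

For the activations in Remark~\ref{rem:examples}(a), the Taylor expansion argument of \cite{Vy} gives an explicit algorithm and a stronger bound.

\begin{corollary}\label{cor:analytic}
If $\sigma'$ is bounded and holomorphic on a strip, then $n(\varepsilon,d)\le(d+1)^{C\log(2/\varepsilon)}$ for $0<\varepsilon\le1$. The bound is achieved by a linear algorithm with fixed sampling points.
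\end{corollary}
\begin{proof}
Choose $\rho$ with $\E(\rho)=0$. Then \eqref{eq:poly}, with $\varepsilon/2$ in place of $\varepsilon$, holds for $F-F(0)$ itself. Replace each derivative $\partial^\alpha F(0)$ by the forward difference quotient with step $h$. This uses only the points $h\alpha$ with $|\alpha|\le K$, of which there are at most $(d+1)^K$. Cauchy's estimates bound the derivatives of order at most $K+1$ uniformly on $\U_d^0$. The additional error is therefore at most $\varepsilon/2$ for a sufficiently small $h$ that does not depend on $F$.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
Let $\sigma$ be admissible, $T>0$, $D\in\N$ and $2\le q\le\infty$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The classes $\U_d$ suffer from the curse of dimensionality.
\item $\int_0^1\log\log(e/\E(\rho))\di\rho<\infty$.
\item For some $d\ge2$, equivalently for every $d\ge2$, the uniform closure of $\U_d$ on $B_d$ contains two distinct maps that agree on a nonempty open set.
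\end{enumerate}
\end{theorem}
\begin{proof}
If (b) holds, then Theorem~\ref{thm:lower}(b) gives (a), and the maps $F_{s,\pm}$ in its proof give (c) for every $d\ge2$. If (b) fails, then Theorem~\ref{thm:upper} excludes (a). Since $\Q$ is closed, \eqref{eq:line} also holds for $F,G$ in the closure of $\U_d$. If they agree near a point $y$, Lemma~\ref{lem:unique}(a) shows that they agree on every segment in $B_d$ starting at $y$. This excludes (c) for every $d$.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, the same criterion applies to random algorithms with arbitrarily small positive noise. In this sense it also applies to spectrally normalized i-Conv-ResNets with two channels. There is no conflict with the lower bounds for $\tanh$ in \cite{GT1}. There the precision is fixed first, and the network is then made sufficiently expanding. Here $T$ is fixed first, and the noise level $\delta$ in Theorem~\ref{thm:upper} depends on it.
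\end{remark}

\section{Summary and future work}\label{se:summary}

For normalized i-ResNets, the curse of dimensionality in the uniform norm is decided by one integral of the activation function. If it is finite, one-neuron blocks of arbitrarily small total weight combine to a hat function, and exponentially many samples are necessary. If it is infinite, no choice of depth and width produces a hat function, and subexponentially many samples suffice. The constants in our bounds can be very large. In particular, our proof gives an exponent in Corollary~\ref{cor:analytic} that is doubly exponential in $T$. The following questions remain open.
\begin{enumerate}
\item For which $\sigma$ with $J(\sigma)=\infty$ is $n(\varepsilon,d)$ polynomial in $d$ for every fixed $\varepsilon$?
\item What is the criterion when the number of blocks is fixed, or for convolutional networks with a single channel?
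\item What replaces \eqref{eq:criterion} when $\sigma$ is merely Lipschitz? The H\"older assumption enters only through Lemma~\ref{lem:freq}.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BGCDJ} J.~Behrmann, W.~Grathwohl, R.~T.~Q. Chen, D.~Duvenaud, and J.-H. Jacobsen. Invertible residual networks. In \emph{Proc. ICML}, PMLR 97, 573--582, 2019.

\bibitem{BGV} J.~Berner, P.~Grohs, and F.~Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. In \emph{ICLR}, 2023.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR-Izv.}, 7:345--356, 1973.

\bibitem{CBDJ} R.~T.~Q. Chen, J.~Behrmann, D.~Duvenaud, and J.-H. Jacobsen. Residual flows for invertible generative modeling. In \emph{NeurIPS}, 2019.

\bibitem{DLLX} Y.~Ding, R.~Li, J.~Liu, and L.~Xue. Mitigating the curse of dimensionality in uniform convergence of deep neural networks via smooth activations. arXiv:2606.05599, 2026.

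\bibitem{GRS} I.~Gelfand, D.~Raikov, and G.~Shilov. \emph{Commutative Normed Rings}. Chelsea, 1964.

\bibitem{GT1} P.~Grohs and M.~Tr\"odler. Limitations of learning tanh neural networks with finite precision. arXiv:2606.11104, 2026.

\bibitem{GT2} P.~Grohs and M.~Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.

\bibitem{HNUW} A.~Hinrichs, E.~Novak, M.~Ullrich, and H.~Wo\'zniakowski. The curse of dimensionality for numerical integration of smooth functions II. \emph{J. Complexity}, 30:117--143, 2014.

\bibitem{In} A.~E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.}, 9:29--32, 1934.

\bibitem{Ko} P.~Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem{LGP} Y.~Li, P.~Grohs, and P.~Petersen. The sampling complexity of learning invertible residual neural networks. arXiv preprint, November 2024.

\bibitem{MMS} S.~A. Marvel, R.~E. Mirollo, and S.~H. Strogatz. Identical phase oscillators with global sinusoidal coupling evolve by M\"obius group action. \emph{Chaos}, 19:043104, 2009.

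\bibitem{MUV} S.~Mayer, T.~Ullrich, and J.~Vyb\'iral. Entropy and sampling numbers of classes of ridge functions. \emph{Constr. Approx.}, 42:231--264, 2015.

\bibitem{NW} E.~Novak and H.~Wo\'zniakowski. Approximation of infinitely differentiable multivariate functions is intractable. \emph{J. Complexity}, 25:398--404, 2009.

\bibitem{Pi} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8:143--195, 1999.

\bibitem{Ru} W.~Rudin. Division in algebras of infinitely differentiable functions. \emph{J. Math. Mech.}, 11:797--809, 1962.

\bibitem{SM} S.~Sonoda and N.~Murata. Neural network with unbounded activation functions is universal approximator. \emph{Appl. Comput. Harmon. Anal.}, 43:233--268, 2017.

\bibitem{Vy} J.~Vyb\'iral. Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. \emph{J. Complexity}, 30:48--55, 2014.

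\end{thebibliography}
\end{document}
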